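# THE PRICE OF SMOOTHNESS IN STATE-SPACE APPROXIMATIONS OF SQUARED EXPONENTIAL COVARIANCE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Gaussian process with squared exponential covariance is infinitely differentiable, but a state-space approximation with $n$ states has at most $n-1$ derivatives. We determine how much accuracy is lost by prescribing the number of derivatives. The underlying problem is best uniform approximation of $e^{-x}$ on $[0,\infty)$ by rational functions of type $[m/n]$, whose rate was known for $m=0$ (the constant $1/3$) and for $m=n$ (the "one-ninth" constant $1/9.289\ldots$). We find the rate for every limiting ratio $m/n$, as a Legendre transform defined by a theta function. When $m/n$ stays away from zero, we find the error itself up to a factor $1+o(1)$. In particular, keeping $d-1$ derivatives, with $d=o(n^{3/4})$, multiplies the best error asymptotically by $\exp(3d^2/4n)$. We then prove that the same rates are optimal for valid covariance functions, and compare them with those of the Taylor and Padé approximations.

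***Index Terms*—** Gaussian process regression, state-space approximation, squared exponential, best rational approximation, one-ninth problem, theta function

## 1. INTRODUCTION

Gaussian process regression with a scalar input can be done in linear time by Kalman filtering and smoothing if the prior is the output $\mathbf H\mathbf x(t)$ of a stable stationary model

$$\frac{\mathrm d\mathbf x(t)}{\mathrm dt}=\mathbf A\,\mathbf x(t)+\mathbf L\,w(t),\tag{1}$$

where $w$ is white noise [1, 2]. The spectral densities of models with at most $n$ states are the functions $\sqrt{2\pi}\,r(\omega^2/2)$, where $r=p/q$ is finite and non-negative on $[0,\infty)$ and $\deg p<\deg q\le n$. The output has exactly $\deg q-\deg p-1$ mean-square derivatives.

The squared exponential covariance, with unit magnitude and length scale, and its spectral density are

$$k(\tau)=e^{-\tau^2/2},\qquad S(\omega)=\sqrt{2\pi}\,e^{-\omega^2/2}.$$

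Särkkä and Piché [1] proved the convergence of several approximations to them. Their Taylor approximation has $n-1$ derivatives with $n$ states. Their Padé approximation has $n/2-1$, and was the more accurate one at higher orders. This raises the question of what a derivative must cost.

For $1\le d\le n$, let $D(n,d)$ be the infimum of $\sup_\tau|k(\tau)-\hat k(\tau)|$ over the covariances $\hat k$ of models (1) with at most $n$ states and at least $d-1$ derivatives. With $m=n-d$, the corresponding spectral problem is

$$E_{m,n}=\inf_{\deg p\le m,\ \deg q\le n}\ \sup_{x\ge0}\Big|e^{-x}-\frac{p(x)}{q(x)}\Big|,$$

where $p$ and $q$ are real. These numbers were introduced by Cody, Meinardus and Varga [3]. Schönhage [4] proved that $E_{0,n}^{1/n}\to1/3$. Gonchar and Rakhmanov [5] proved that $E_{n,n}^{1/n}\to H=1/9.28902\ldots$, where Halphen's constant $H$ is the root in $(0,1)$ of $\sum_{j\ge0}(2j+1)^2(-H)^{j(j+1)/2}=0$. Aptekarev [6] proved Magnus's conjecture [7] that $E_{n,n}\sim2H^{n+1/2}$.

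Later work treats perturbed exponentials [8, 9], bounded intervals [10] and sectors [11], on or next to the diagonal $m=n$. For intermediate ratios $m/n$ the rate of the Padé approximants is known [12], but we know of no determination of the best rate. For the covariance, good approximations have been found numerically [13, 14].

To state the answer, let $\lambda(s)$, for $s\ge0$, be the root $\lambda>\max(s,2)$ of

$$\sum_{j\ge0}(2j+1)\,(-e^{-\lambda})^{j(j+1)/2}\,\frac{\sinh((j+\frac12)s)}{\sinh(s/2)}=0,\tag{2}$$

and put

$$\mathcal E_{m,n}=\max_{s\ge0}e^{(n-m)s-(n+\frac12)\lambda(s)},\qquad \rho(\alpha)=\sup_{s\ge0}e^{\alpha s-\lambda(s)}.\tag{3}$$

We prove that $E_{m,n}\sim2\mathcal E_{m,n}$ whenever $m/n$ stays away from zero. At $m=n$ this formula reduces to Aptekarev's. We also prove that $E_{n-d,n}^{1/n}$ and $D(n,d)^{1/n}$ both tend to $\rho(\alpha)$ whenever $d/n\to\alpha\in[0,1]$.

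The strategy comes from the diagonal case: an extremal arc described by elliptic functions [5, 15], followed by a Riemann–Hilbert analysis of interpolants [6]. Off the diagonal, the interpolation nodes fill only an unknown part of the half-line. We solve this free boundary problem in closed form, and construct nodes that give the sharp constant uniformly as the free endpoint recedes to infinity.

## 2. THE RATE AND THE PHASE FUNCTION

In this section we construct a model for the approximation error. For $\lambda\ge2$, define

$$T(v)=\sum_{j\in\mathbb Z}(-e^{-\lambda})^{j(j+1)/2}e^{(j+1/2)v},\qquad h=T'/T.$$

Let $\varpi=\lambda+i\pi$ and $\Lambda=2\pi i\,\mathbb Z+\varpi\,\mathbb Z$. The function $T$ is even and satisfies $T(v+2\pi i)=-T(v)$ and $T(v+\varpi)=e^{v+\varpi/2}T(v)$. Hence $h$ is odd and $2\pi i$-periodic, and $h(v+\varpi)=h(v)+1$.

By Jacobi's triple product, the zeros of $T$ are simple and form the set $i\pi+\Lambda$, and

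$$h(v)=\tanh\frac v2\ \Psi\Big(\cosh^2\frac v2\Big),\qquad \Psi(u)=\frac12-\sum_{j=1,3,\ldots}\Big(\frac u{B_j-u}-\frac u{B_{j+1}+u}\Big).\tag{4}$$

Here $B_j=\cosh^2(j\lambda/2)$ for odd $j$, and $B_j=\sinh^2(j\lambda/2)$ for even $j$. Equation (2) says that $\Psi(\cosh^2(s/2))=0$, so in particular $h(s)=0$.

**Lemma 2.1** (The function $\lambda$)**.** *Equation (2) has exactly one root $\lambda(s)>\max(s,2)$. It extends to an even real-analytic function, with $\lambda'(s)>0$ for $s>0$, and*

$$\lambda(s)=\log\frac1H+\frac{s^2}3+O(s^4)\quad(s\to0),\qquad \lambda(s)-s\to\log3\quad(s\to\infty).\tag{5}$$

*For $\lambda=\lambda(s)$ we have $h>0$ on $(0,s)$, $h<1/2$ on $(0,\lambda)$, $\operatorname{Im}h(i\tau)>0$ for $0<\tau<\pi$, and*

$$\lambda'(s)\,h''(s)=2h'(s).\tag{6}$$

*Proof.* For odd $j$ we have $B_{j+1}/B_j\ge4\sinh^21>5$ and

$$0<\frac{\partial_\lambda\log B_{j+1}}{\partial_\lambda\log B_j}\le2\coth1\coth2<3.$$

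Differentiating each bracket in (4) therefore gives $\partial_u\Psi<0$ for $0\le u<B_1$, and $\partial_\lambda\Psi>0$ for $0<u<B_1$.

Fix $u=\cosh^2(s/2)$. As $\lambda\to\infty$, $\Psi(u)\to1/2$. If $s\ge2$, then $\Psi(u)\to-\infty$ as $\lambda\downarrow s$. If $s<2$, then at $\lambda=2$

$$\Psi(u)\le\Psi(1)\le\tfrac12-(\sinh1)^{-2}+(\cosh2)^{-2}<0.$$

So the root exists, is unique, and is an analytic function of $u$ with positive derivative. The inequalities for $h$ follow from (4) and the monotonicity of $\Psi$.

The heat equation $\partial_\lambda T=-\frac12(T''-T/4)$ gives $\partial_\lambda h=-\frac12h''-hh'$. Differentiating $h(s)=0$ along $\lambda=\lambda(s)$ now gives (6).

For small $v$ and $s$, $h$ is $v(s^2-v^2)$ times a positive analytic function of $(v^2,s^2)$. Hence (6) gives $\lambda'(s)=2s/3+O(s^3)$. At $s=0$, (2) is the equation for $H$. Finally, as $s\to\infty$, the equation $\Psi(u)=0$ reads $u/(B_1-u)=1/2+o(1)$, so $B_1/u\to3$. □

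Fix $\theta_0>0$ and suppose that $\theta_0n\le m<n$. Write

$$d=n-m,\qquad N=n+\tfrac12,\qquad K=m+n+1,\qquad \delta=d/N.$$

Let $s$ be a maximizer for $\mathcal E_{m,n}$ in (3), and put $\lambda=\lambda(s)$ and $\kappa=\lambda-\delta s>0$. Then

$$s>0,\qquad\lambda'(s)=\delta,\qquad \mathcal E:=\mathcal E_{m,n}=e^{-N\kappa}.$$

Since $\lambda(s)>s$, comparison with $s=0$ gives $s\le N\lambda(0)/(m+\frac12)$. Thus $s$ is bounded, and $s\asymp\delta$. Here and below, $c$, $C$ and the constants in $\asymp$ are positive and depend only on $\theta_0$.

To prove a statement uniformly in $m$, it suffices to prove it along sequences $n\to\infty$ on which $s$ converges, and we assume this from now on. The limit may be zero, so the next two lemmas also allow $s=\delta=0$.

Define

$$z(v)=\frac1{h'(v)-h'(s)},\qquad b=z(0),\qquad a=z(\varpi/2).$$

The function $z$ is even and elliptic of order two, with poles at $\pm s$, and $z\sim-(v-i\pi)^2$ at $i\pi$. It is real on the boundary of the rectangle

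$$\Delta=\{0<\operatorname{Re}v<\lambda,\ 0<\operatorname{Im}v<\pi\}.$$

On the boundary path $i\pi\to0\to s\to\lambda$, no two points other than the ends are equivalent under $v\mapsto\pm v+\Lambda$. Hence $z$ runs along this path from $0$ to $b$, on to $+\infty$, and then from $-\infty$ to $0$. If $s=0$, then $b=\infty$. It follows that $z$ maps $\Delta$ two-to-one onto the upper half-plane, identifying $v$ with $\varpi-v$ and branching over $a$.

The *phase function* is

$$\phi(v)=\int_{\varpi/2}^v(1-2h)\,\mathrm dz,\qquad U=\operatorname{Re}\phi.$$

Since $h(\varpi-v)=1-h(v)$, we have $\phi(\varpi-v)=-\phi(v)$, and $\phi$ vanishes at least to third order at $\varpi/2$.

**Lemma 2.2** (Closed form of the phase)**.** *In $\Delta$,*

$$\phi=(1-2h)z+2v-\delta L(v)-\kappa-i\pi(1-\delta),\qquad L(v)=\log\frac{T(i\pi+s+v)}{T(i\pi+s-v)},\tag{7}$$

*where $L(0)=0$ and the term $\delta L$ is omitted if $s=0$. Consequently $U=z-\kappa$ on $[0,i\pi]$. On the segments $(0,s)$, $(s,\lambda]$ and $[i\pi,\varpi-s)$, $\operatorname{Im}\phi$ equals $-\pi(1-\delta)$, $-\pi$ and $\pi$, respectively.*

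*Proof.* Since $h'z=1+h'(s)z$, integration by parts gives

$$\mathrm d\phi=\mathrm d[(1-2h)z]+2\,\mathrm dv+2h'(s)z\,\mathrm dv.$$

For $s=0$ the last term vanishes, and $\phi(\varpi/2)=0$ fixes the constant.

For $s>0$, the elliptic functions $L'$ and $-h''(s)z$ have the same simple poles $\pm s$, with residues $\mp1$, and both vanish at $i\pi$. They are therefore equal, and (6) gives $2h'(s)z=-\delta L'$.

By the product formula, $e^{-v/2}T(i\pi+v)$ has a $2\pi i$-periodic logarithm in $0<\operatorname{Re}v<\lambda$. Hence $L(i\pi)=i\pi$. The derivative $L'$ is real on $\partial\Delta$. Passing either pole, $s$ or $\varpi-s$, from left to right inside $\Delta$ adds $\pi$ to $\operatorname{Im}L$. Together with the quasi-periodicity of $T$, this gives $L(\varpi)=2s+2\pi i$.

The identity $\phi(0)+\phi(\varpi)=0$ now fixes the constant in (7). The boundary values follow, because $h$ and $L$ are imaginary on $(0,i\pi)$. □

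The next proof counts the ends of a level set. A count of this kind is used for the diagonal problem in [11].

**Lemma 2.3** (The extremal arc)**.** *There is an analytic arc $F$ from $a$ to $\bar a$, symmetric about the real axis and disjoint from $[0,\infty)$, and a branch of $\phi$ as a function of $z\in\{\operatorname{Im}z>0\}\setminus F$, with the following properties.*

1. *Its values on $[0,\infty)$ are those on the path $i\pi\to0\to s$. On the negative axis, $\operatorname{Im}\phi=\pm\pi$.*
2. *On $F$ we have $U=0$ and $\phi_+=-\phi_-$. On both sides of $F$ we have $U<0$.*
3. *Near $a$, $\phi$ is $(z-a)^{3/2}$ times a zero-free analytic function.*
4. *A curve in the upper half-plane, on which $U>0$, joins $a$ to infinity and eventually follows the ray $\arg z=\pi/4$. Far out on this ray, $U\ge|z|/2$.*

*The arc and the branch depend continuously on $s$.*

*Proof.* Along the path $i\pi\to0\to s\to\lambda$ we have $\operatorname{Re}(\mathrm d\phi/\mathrm dz)=1-2\operatorname{Re}h>0$. Also $\mathrm d\phi/\mathrm dz\to1$ as $v\to s$. Thus $U$ increases from $-\kappa$ to $+\infty$ on the positive $z$-axis, and from $-\infty$ to $\kappa$ on the negative axis. It has one zero on each.

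Near these two zeros, and near $z=\infty$, $U$ is strictly increasing in $\operatorname{Re}z$. So exactly one arc of $\{U=0\}$ ends at each of these three points. With their images under $v\mapsto\varpi-v$, the zero set has exactly six ends on $\partial\Delta$.

Inside $\Delta$, the zero set of the harmonic function $U$ is a graph with no free ends and, by the maximum principle, no cycles. At least six edges meet at $\varpi/2$. The graph therefore consists of exactly six arcs from $\varpi/2$ to the boundary, with no other branch point. The zero of $\phi$ is exactly triple, and the sign of $U$ alternates in the six sectors.

Let $\gamma$ be the arc that ends in $(s,\lambda)$, and let $F$ be $z(\gamma)$ together with its reflection. The curve $\gamma\cup(\varpi-\gamma)$ cuts $\Delta$ in two. The half adjacent to $[0,i\pi]$ is mapped conformally onto $\{\operatorname{Im}z>0\}\setminus F$, and this defines the branch.

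That half consists of three sectors with signs $-,+,-$. The middle one contains the far part of the ray, since $U=\operatorname{Re}z+o(|z|)$, locally uniformly in $s$. This proves 1–4. Continuity in $s$ follows because $\phi^{1/3}$ is conformal near $\gamma\cup(\varpi-\gamma)$ and depends analytically on $s$. □

We rescale the target to $f(z)=e^{-Nz}$, which does not change $E_{m,n}$. Extend $\phi$ to the lower half-plane by conjugation, and define the model error

$$G=\mp i\,e^{N\phi}f\qquad(\pm\operatorname{Im}z>0).$$

Using the values of $h$ on $(0,i\pi)$, define also

$$\mathrm d\mu=\frac{2N}\pi\operatorname{Im}h\,\mathrm dx\ \text{ on }[0,b],\qquad \Omega(z)=\exp\int\log(z-x)\,\mathrm d\mu(x),\qquad W=G/\Omega.$$

**Lemma 2.4** (The model error)**.** *The measure $\mu$ is positive and has mass $K$. The function $W$ is analytic and zero-free in $\mathbb C\setminus F$, and has a zero of order $2n+1$ at infinity. It satisfies $W_+W_-=-(f/\Omega)^2$ on $F$, and is real with sign $(-1)^{m+1}$ on $[0,\infty)$. Moreover, $b\asymp(n/d)^2$ and*

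$$|G|=\mathcal E\ \text{ on }[0,b],\qquad |G(x)|\le\mathcal E\min\{1,(Cb/x)^d\}\ \text{ for }x>b.\tag{8}$$

*Proof.* Along $[0,b]$, $\operatorname{Im}\phi$ has derivative $-2\operatorname{Im}h<0$ and falls from $\pi$ to $-\pi(1-\delta)$. Hence the mass is $N(2-\delta)=K$.

Both $N$ and $N(1-\delta)=m+\frac12$ are half-integers. By Lemma 2.2, $G$ is therefore real on the real axis outside $[0,b]\cup F$, with sign $(-1)^{m+1}$ on $(b,\infty)$. So $G$ is analytic off $[0,b]\cup F$, and $G_+G_-=-f^2$ on $F$. From $G'/G=-2Nh$ and (6) we get $zG'/G\to-d$ at infinity. The order of $W$ there is thus $d+K=2n+1$.

On the upper edge of $(0,b)$, the functions $G'/G$ and $\Omega'/\Omega$ have the same imaginary part. Thus $W$ has constant argument there, and it is real at $b$. By reflection it continues across $[0,b]$, without zeros.

The first part of (8) is the identity $U=z-\kappa$. Beyond $b$, $|G|$ decreases because $h>0$. For $x=z(v)$ with $0\le v<s$, we have $x\asymp(s^2-v^2)^{-1}$, because $h'$ has non-zero derivative as a function of $v^2$. Thus $b\asymp s^{-2}$ and $e^{L(v)}\asymp(s+v)/(s-v)\asymp x/b$. By (7),

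$$\log(|G(x)|/\mathcal E)=N(2v-2hz)-dL(v)\le2Ns-d\log(cx/b).$$

Since $Ns\le Cd$, this proves (8). □

## 3. MULTIPOINT PADÉ APPROXIMANTS

We now show that interpolation at nodes distributed like $\mu$ reproduces the model error. Call a sequence of real polynomials $\Pi$ of degree $K$ *admissible* if their zeros lie in $[0,b]$ and

$$Q:=\Pi/\Omega\to1\quad\text{locally uniformly in }\mathbb C\setminus[0,\infty).$$

The proof uses the Riemann–Hilbert formulation of [16] and two standard tools of the steepest descent method [17, §7]. Write $\sigma_3=\operatorname{diag}(1,-1)$.

*The Airy solution.* There is a locally bounded matrix $\mathcal A(\zeta)$ of determinant one, analytic off four rays oriented from left to right. Its jumps $\mathcal A_-^{-1}\mathcal A_+$ are

$$\begin{pmatrix}1&1\\0&1\end{pmatrix}\ (\arg\zeta=0),\qquad\begin{pmatrix}1&0\\1&1\end{pmatrix}\ (\arg\zeta=\pm\tfrac{2\pi}3),\qquad\begin{pmatrix}0&1\\-1&0\end{pmatrix}\ (\arg\zeta=\pi).$$

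At infinity, $\mathcal A=\zeta^{-\sigma_3/4}\mathbf V(\mathbf I+O(\zeta^{-3/2}))e^{-\frac23\zeta^{3/2}\sigma_3}$, where $\mathbf V=2^{-1/2}\left(\begin{smallmatrix}1&i\\i&1\end{smallmatrix}\right)$.

*The small norm theorem.* Suppose that the Cauchy operators of a family of contours $\Sigma$ are uniformly bounded on $L^2$, and that $\|\mathbf J-\mathbf I\|_{L^1\cap L^\infty}\to0$. Then the problem $\mathbf R_+=\mathbf R_-\mathbf J$, $\mathbf R(\infty)=\mathbf I$ is eventually solvable, and $\mathbf R(z)-\mathbf I=o(1)/\operatorname{dist}(z,\Sigma)$.

**Theorem 3.1** (Error of the interpolants)**.** *Let $\Pi$ be admissible. There is an $\epsilon>0$ such that, for large $n$, some real rational function $r$ of type $[m/n]$ satisfies*

$$f-r=\Pi\,W\,(1+o(1))\tag{9}$$

*uniformly in $\mathcal N=\{|z|\le\epsilon\}\cup\{|\arg z|\le\epsilon\}$. In particular, $|f-r|=|Q|\,|G|\,(1+o(1))$ there.*

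*Proof.* Let $\Gamma$ consist of $F$ and two tails, namely the curve of Lemma 2.3(4) and its reflection. Orient $\Gamma$ so that $[0,\infty)$ lies on its left, the $+$ side. Put $w=f/\Pi$ and $w_0=f/\Omega$.

*Reduction.* We shall construct $\mathbf Y$, analytic off $\Gamma$, with

$$\mathbf Y_+=\mathbf Y_-\begin{pmatrix}1&w\\0&1\end{pmatrix},\qquad Y_{11}=O(z^n),\qquad Y_{12}=O(z^{-n-1}).\tag{10}$$

Then $q=Y_{11}$ is a polynomial of degree at most $n$. Define $p=qf-\Pi Y_{12}$ to the left of $\Gamma$, and $p=-\Pi Y_{12}$ to the right. This function is entire and $O(z^m)$, so it is a polynomial of degree at most $m$. To the left of $\Gamma$,

$$f-p/q=\Pi\,Y_{12}/Y_{11}.\tag{11}$$

Let bars denote conjugation of coefficients. The polynomial $p\bar q-\bar pq$ is divisible by $\Pi$ and has degree less than $K$. It therefore vanishes, and $r=p/q$ is real.

*Outer approximation.* With the square root cut along $F$ and asymptotic to $z$, put

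$$\psi=\frac{z-\operatorname{Re}a+\sqrt{(z-a)(z-\bar a)}}{i\operatorname{Im}a},\qquad \chi=[W(\psi-\psi^{-1})]^{-1/2},\qquad \mathbf P=\chi\begin{pmatrix}1&W\\\psi^{-1}&\psi W\end{pmatrix}.$$

By Lemma 2.4, $\chi$ is single-valued off $F$ and of exact order $z^n$ at infinity. Also $\det\mathbf P=1$.

On $F$ we have $\psi_+\psi_-=1$, and hence $(\chi_+W_+/\chi_-)^2=-W_+W_-=w_0^2$. At the initial point $a$, we have $\chi_+/\chi_-\to i$ and $W/w_0\to-i$. Thus $\chi_+W_+=w_0\chi_-$ along $F$, which gives

$$\mathbf P_+=\mathbf P_-\begin{pmatrix}0&w_0\\-1/w_0&0\end{pmatrix}.$$

Locally we can write $\mathbf P=\mathbf M\,W^{-\sigma_3/2}$, where $\mathbf M$ depends only on $\psi$. Away from $a$ and $\bar a$, $\mathbf M^{\pm1}=O((1+|z|)^{1/2})$.

*Local approximations.* Fix a smoothly bounded neighbourhood $\mathcal O$ of the limiting arc whose closure misses $[0,\infty)$. Fix small discs in $\mathcal O$ about the limiting endpoints. Open a thin lens around $F$, with lips in $\{U<0\}$, by the factorization

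$$\begin{pmatrix}1&w\\0&1\end{pmatrix}=\begin{pmatrix}1&0\\1/w&1\end{pmatrix}\begin{pmatrix}0&w\\-1/w&0\end{pmatrix}\begin{pmatrix}1&0\\1/w&1\end{pmatrix}.$$

This gives an equivalent problem with the outer factors as jumps on the lips and the middle factor on $F$.

Define an approximate solution $\tilde{\mathbf P}$ as $\mathbf P$ outside $\mathcal O$, and as $\mathbf PQ^{\sigma_3/2}$ in $\mathcal O$ outside the discs. It has the correct jump on $F$.

In the disc at $\bar a$, the conformal coordinate $\zeta=(3N\phi/4)^{2/3}$ sends $F$ to the negative axis. Let the tail and the lips follow the other three Airy rays there, and set

$$\tilde{\mathbf P}=\big[\mathbf P\,w_0^{\sigma_3/2}e^{N\phi\sigma_3/2}\,\mathbf V^{-1}\zeta^{\sigma_3/4}\big]\,\mathcal A(\zeta)\,w^{-\sigma_3/2}.$$

The bracket has no jump and is $O(|z-\bar a|^{-1/2})$, so it is analytic. Hence $\tilde{\mathbf P}$ has exactly the required jumps in the disc.

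Since $W=iw_0e^{N\phi}$, the first three factors in the bracket multiply to $\mathbf M$ times a constant diagonal matrix. On the circle we therefore have $\tilde{\mathbf P}=(\mathbf I+O(1/N))\,\mathbf PQ^{\sigma_3/2}$. The disc at $a$ is treated in the same way, after reversing orientations and conjugating by $\sigma_3$.

*Correction.* Seek the exact solution as $\mathbf R\tilde{\mathbf P}$. The jumps of $\mathbf R$ differ from $\mathbf I$ by:

- $O(1/N)$ on the circles;
- $O(|Q-1|)$ on $\partial\mathcal O$;
- $O(e^{NU})$ on the lips outside the discs;
- $O((1+|z|)e^{-NU}/|Q|)$ on the tails outside the discs.

By Lemma 2.3 and admissibility, the last two are exponentially small on bounded sets. For $\arg z=\pm\pi/4$, $|z|\ge1$ and $x\ge0$, we have $c\le|z-x|/(1+x)\le|z|$. Comparison with $Q(-1)\to1$ gives $1/|Q(z)|\le(C|z|)^K$. Beyond a fixed radius, the jump on the tails is therefore $\mathbf I+O(e^{-cN|z|})$.

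The contours can be taken as small smooth perturbations of one fixed piecewise smooth contour, so the small norm theorem applies. The jumps on the tails are analytic and decay exponentially, so $\mathbf R=\mathbf I+O(1/z)$ in all directions. Closing the lens gives (10).

For small $\epsilon$, the set $\mathcal N$ misses $\mathcal O$, and each $z\in\mathcal N$ is at distance at least a fixed multiple of $1+|z|$ from the contours. There $\mathbf Y=\mathbf R\mathbf P$ and $\mathbf R-\mathbf I=o(1)/(1+|z|)$. Hence

$$\frac{Y_{12}}{Y_{11}}=W\,\frac{R_{11}+R_{12}\psi}{R_{11}+R_{12}/\psi}=W(1+o(1)),$$

and (11) gives (9). □

The nodes are supplied by the following lemma, which is proved in Appendix A.

**Lemma 3.1** (Choice of nodes)**.** *For each of the following properties there is an admissible sequence $\Pi$ that has it.*

- **(a)** $|Q|\le2+o(1)$ *on* $[0,\infty)$.
- **(b)** $\Pi$ *alternates in sign at $K+1$ points of $[0,b]$ at which* $|Q|\ge2-o(1)$.
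- **(c)** $|Q|\le C$ *on* $\mathbb C$, *and $\Pi$ alternates in sign at $K+1$ points of $[0,b]$ at which* $|Q|\ge c$.
- **(d)** *For even $K$:* $\Pi\ge0$ *and* $|Q|\le4+o(1)$ *on* $[0,\infty)$.

## 4. BEST APPROXIMATION OF THE SPECTRAL DENSITY

**Theorem 4.1** (Sharp error off the diagonal)**.** *For every $\theta_0>0$, uniformly for $\theta_0n\le m<n$ as $n\to\infty$,*

$$E_{m,n}=(2+o(1))\,\max_{s\ge0}\exp\big((n-m)s-(n+\tfrac12)\lambda(s)\big).$$

*Proof.* Theorem 3.1 with the nodes (a), together with (8), gives $E_{m,n}\le(2+o(1))\mathcal E$.

Now take the nodes (b). Since $W$ has constant sign, $f-r$ alternates at $m+n+2$ points, with modulus at least $(2-o(1))\mathcal E$. Suppose that $\tilde r$ of type $[m/n]$ had a smaller uniform error. Then $\tilde r-r$ would alternate strictly at these points, and so would have $m+n+1$ zeros. Its numerator has degree at most $m+n$, which is a contradiction. □

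**Corollary 4.1** (Cost of few derivatives)**.** *If $1\le d=o(n^{3/4})$, then*

$$E_{n-d,n}=(2+o(1))\,H^{n+1/2}\exp\Big(\frac{3d^2}{4n}\Big).$$

*For $1\le d\le n$, we have $E_{n-d,n}\sim E_{n,n}$ if and only if $d=o(\sqrt n)$.*

*Proof.* By (5) and $s\asymp d/N$,

$$\log\mathcal E=N\log H+\frac{3d^2}{4N}+O(d^4/N^3).$$

The second claim follows from the first, from $E_{n,n}\sim2H^{n+1/2}$ [6], and from monotonicity in $d$. □

**Corollary 4.2** (Rate for every ratio)**.** *If $1\le d\le n$ and $d/n\to\alpha\in[0,1]$, then $E_{n-d,n}^{1/n}\to\rho(\alpha)$. The function $\rho$ is continuous and strictly increasing, with $\rho(0)=H$ and $\rho(1)=1/3$.*

*Proof.* For $\alpha<1$, the limit and the continuity follow from Theorem 4.1 and the boundedness of the maximizers. The increase is strict because the maximizers are positive for $0<\alpha<1$.

By (3) and (5), $\rho(\alpha)\uparrow\rho(1)\ge1/3$ as $\alpha\uparrow1$. If $d/n\to1$, monotonicity in $d$ therefore gives $\liminf E_{n-d,n}^{1/n}\ge\rho(1)$. On the other hand, $E_{n-d,n}^{1/n}\le E_{0,n}^{1/n}\to1/3$ by [4]. □

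## 5. BEST APPROXIMATION OF THE COVARIANCE FUNCTION

Theorem 4.1 does not directly bound $D(n,d)$ in either direction. A best approximant may take negative values, and a small covariance error does not force a small uniform spectral error. Nevertheless, the two problems differ by at most a power of $n$.

**Theorem 5.1** (Optimal smooth state-space models)**.** *For every $\theta_0>0$, all large $n$ and $1\le d\le(1-\theta_0)n$,*

$$c\,n^{-1/2}\,\mathcal E_{n-d,n}\le D(n,d)\le C\,\frac{n^{3/2}}d\,\mathcal E_{n-d,n}.$$

*Proof. Upper bound.* Suppose first that $m$ is even and $n$ is odd, and use the nodes (d). Since $W<0$ on $[0,\infty)$, (9) gives $r\ge f>0$ there. By (8), $r(x)=O(x^{-d})$. Hence

$$\hat S(\omega)=\sqrt{2\pi}\,r\big(\omega^2/(2N)\big)$$

is the spectral density of a model with at most $n$ states and at least $d-1$ derivatives. By Fourier inversion and (8),

$$\sup|k-\hat k|\le\frac1{2\pi}\int|S-\hat S|\,\mathrm d\omega\le C\sqrt N\,\mathcal E\int_0^\infty\min\Big\{1,\frac{Cb}x\Big\}\frac{\mathrm dx}{\sqrt x}\le C\sqrt{Nb}\;\mathcal E.$$

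This is the claim, since $b\asymp(n/d)^2$.

For other parities, use an even $m'\in\{m-2,m-1\}$ and an odd $n'\in\{n-1,n\}$. Then $d\le n'-m'\le d+2$, and $\mathcal E_{m',n'}\le C\mathcal E_{m,n}$ because the maximizers are bounded.

*Lower bound.* Use the nodes (c), and put $g(y)=(f-r)(y^2)$. We have

$$\frac{\mathrm d}{\mathrm dy}\log G(y^2)=-4Nyh.$$

The product $zh^2$ is uniformly bounded on the chosen branch. Indeed, the zero of $z$ at $v=i\pi$ cancels the pole of $h^2$, and the factor $s^2-v^2$ in $h$ cancels the poles of $z$ at $\pm s$.

Integrating vertically from the real axis and using (8), we get $|G(y^2)|\le C\mathcal E$ for $|\operatorname{Im}y|\le1/N$. By (9), $g$ is analytic and bounded by $C\mathcal E$ in this strip. Cauchy's estimate then gives $|g'|\le CN\mathcal E$ on the real line.

Let $S^*(\omega)=\sqrt{2\pi}\,r(\omega^2/(2N))$. By the alternation in (c) and the bound on $g'$, there are $K+1$ intervals of length $cN^{-1/2}$, centred at non-negative frequencies, on which $S-S^*$ has alternating signs and modulus at least $c\mathcal E$. Let $\beta_j$ be the symmetric triangular function of height one on the $j$th interval. Then

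$$\Big|\int(S-S^*)\beta_j\,\mathrm d\omega\Big|\ge cN^{-1/2}\mathcal E.$$

The Fourier transform of $\beta_j$ has $L^1$ norm $2\pi$. Hence every competing model satisfies

$$\Big|\int(S-\hat S)\beta_j\,\mathrm d\omega\Big|\le2\pi\sup|k-\hat k|.$$

If this bound were smaller than the previous one, the integrals of $(\hat S-S^*)\beta_j$ would alternate strictly in sign. As a function of $\omega^2$, the difference $\hat S-S^*$ would then have $m+n+1$ sign changes. Its numerator has degree at most $m+n$, so this is impossible. □

**Corollary 5.1** (Covariance rate for every ratio)**.** *If $1\le d\le n$ and $d/n\to\alpha\in[0,1]$, then $D(n,d)^{1/n}\to\rho(\alpha)$.*

*Proof.* For $\alpha<1$, apply Theorem 5.1. For $\alpha=1$, the lower bound follows by monotonicity in $d$, and it remains to bound $D(n,n)$ from above.

By [4], there is a polynomial $q$ of degree at most $n$ with $|e^{-x}-1/q|\le\epsilon=3^{-n+o(n)}$ on $[0,\infty)$. It is necessarily positive there. Put $X=\log(1/\epsilon)$ and $\tilde q=q+\epsilon(x/X)^n$, which has degree exactly $n$.

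On $[0,X]$ we have $|1/q-1/\tilde q|\le\epsilon/q^2\le4\epsilon$. For $x\ge X$ we have $1/\tilde q\le2\epsilon$. For $x\ge10X$ and large $n$ we have $1/\tilde q\le\epsilon(10X/x)^n$, because $10^{-n}\le\epsilon^2$. The model defined by $1/\tilde q$ thus has $n-1$ derivatives and covariance error at most $C\epsilon\sqrt X$. □

For a fixed data set with positive definite noise covariance, inequalities (11) and (12) of [1] carry these upper bounds over to the posterior mean and variance.

## 6. NUMERICAL EVALUATION OF THE RATES

Table 1 shows the asymptotic factor by which the error falls with each additional state. The first row is $1/\rho(\alpha)$, evaluated from the first four terms of (2). The second row is the factor $2^\alpha\alpha^{-\alpha}(1-\alpha)^{-(1-\alpha)}$ for the uniform spectral error of the Padé approximants of the same type [12].

| $\alpha=\lim d/n$ | 0 | 1/4 | 1/2 | 3/4 | 1 |
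|---|---|---|---|---|---|
| Best approximation | 9.29 | 8.86 | 7.61 | 5.69 | 3 |
| Padé approximant | 1 | 2.09 | 2.83 | 2.95 | 2 |

**Table 1.** Error reduction per state when a fraction $\alpha$ of the possible derivatives is kept.

The Padé and Taylor approximations of [1] correspond to $\alpha=1/2$ and $\alpha=1$. For a given small spectral error, they use about 1.95 and 1.58 times as many states as the best models of the same smoothness. Among the best models, keeping half of the possible derivatives costs about 10% more states than keeping none. Keeping all of them roughly doubles the number of states.

## 7. CONCLUSION AND DISCUSSION

We have determined the trade-off between state dimension, smoothness and accuracy for the squared exponential covariance. The constants $1/9.289\ldots$ and $1/3$ are the two ends of one explicit curve $\rho$, which is flat at the first end. Moderate smoothness is therefore cheap, and the slower convergence of the Padé models is mostly due to placing all interpolation nodes at the origin. Double nodes distributed according to $\mu$ give valid spectral densities with the optimal rate.

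Two refinements are not obtained here. For $m=o(n)$ we have the rate but not the sharp prefactor. For the covariance error, Theorem 5.1 leaves a polynomial gap between the bounds.

## A. CONSTRUCTION OF THE NODES

We prove Lemma 3.1. Placing nodes at the centroids of intervals of unit mass is a technique of Totik [18]. We add a correction at the endpoints to obtain the constant 2 in both directions.

*Step 1: regularity of $\mu$.* The map $t=(1+1/b)\,z/(1+z)$ sends $[0,b]$ onto $[0,1]$, and we transport $\mu$ by it. For $v=i\tau$ with $0<\tau<\pi$, formula (4) and the zeros and poles of the elliptic functions $z$ and $h''$ give

$$\operatorname{Im}h\asymp\frac{\tau(s^2+\tau^2)}{\pi-\tau},\qquad z\asymp\frac{(\pi-\tau)^2}{s^2+\tau^2},\qquad|h''|\asymp\frac\tau{(\pi-\tau)^3}.$$

Since $|\mathrm dz/\mathrm d\tau|=|h''|z^2$, we get $|\mathrm d\mu/\mathrm d\tau|\asymp K\tau^2/(s^2+\tau^2)$ and $|\mathrm dt/\mathrm d\tau|\asymp\tau(\pi-\tau)$. Thus $\mathrm d\mu=Ku(t)\,\mathrm dt$, with

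$$u(t)\asymp\frac{(1-t)^{1/2}}{t^{1/2}(1-t+s^2)}.$$

Because $s$ converges, $u$ converges locally uniformly on $(0,1)$ to a positive continuous function.

Let $J\subset[0,1]$ be an interval with midpoint $t_J$. For $t\in J$, put $y=2\operatorname{dist}(t,\partial J)/|J|$. The ratio of $\min(t,1-t)$ to $\min(t_J,1-t_J)$ lies between $y$ and $2$. Hence $cy^{1/2}\le u(t)/u(t_J)\le Cy^{-1/2}$. Integration shows that $\nu=\mu$ satisfies

$$c\Big(\frac{|I|}{|J|}\Big)^{3/2}\le\frac{\nu(I)}{\nu(J)}\le C\Big(\frac{|I|}{|J|}\Big)^{1/2}\qquad\text{for all intervals }I\subset J\subset[0,1].\tag{12}$$

Let $\eta$ be a fixed signed measure of mass zero, with a smooth density compactly supported in $(0,1)$. For large $n$, the densities of $\nu=\mu\pm\eta$ are within a factor two of that of $\mu$. So (12) holds for them too, with constants independent of $\eta$.

*Step 2: discretization.* Choose $0=t_0<\dots<t_K=1$ so that each $I_j=[t_{j-1},t_j]$ has $\nu$-mass one. Let $\xi_j=\int_{I_j}y\,\mathrm d\nu(y)$, and put

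$$Q_\nu(t)=\prod_j(t-\xi_j)\,\exp\Big(-\int\log(t-y)\,\mathrm d\nu(y)\Big).$$

Then

$$\log|Q_\nu(t)|=\sum_j\ell_j(t),\qquad \ell_j(t)=\int_{I_j}\log\Big|\frac{t-\xi_j}{t-y}\Big|\,\mathrm d\nu(y).$$

The linear Taylor term at $\xi_j$ integrates to zero, so $|\ell_j(t)|\le|I_j|^2/\operatorname{dist}(t,I_j)^2$. The same bound holds for the complex logarithm. Since $\max|I_j|\to0$, we get $Q_\nu\to1$ locally uniformly off $[0,1]$, including at infinity.

Now let $t\in I_i$. Apply the left inequality of (12) to $I_i$ and to $I_j$, with $J$ their convex hull. Both have length at most $C|i-j|^{-2/3}|J|$. For a fixed $j_0$, it follows that

$$|\ell_j(t)|\le C|i-j|^{-4/3}\qquad(|i-j|\ge j_0).\tag{13}$$

For the remaining terms we use the right inequality of (12) with $J=I_j$. It gives $\int_{I_j}\log(|I_j|/|t-y|)\,\mathrm d\nu\le C$, and hence $\ell_j(t)\le C$. It also keeps $\xi_j$ at distance at least $c|I_j|$ from the ends of $I_j$, so $\ell_j\ge-C$ at every partition point. Therefore

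$$|Q_\nu|\le C\ \text{ on }[0,1],\qquad|Q_\nu(t_i)|\ge c\quad(0\le i\le K).\tag{14}$$

Suppose next that $t=t_{i-1}+x|I_i|$ stays in a compact subset of $(0,1)$. After rescaling $I_i$ to $[0,1]$, the density of $\nu$ tends uniformly to one on any fixed number of neighbouring intervals. By (13), $|Q_\nu(t)|$ differs by a uniform $o(1)$ from

$$\lim_{l\to\infty}\ \prod_{j=-l}^{l-1}\big|x-j-\tfrac12\big|\ \exp\Big(-\int_{-l}^l\log|x-y|\,\mathrm dy\Big)=2|\cos\pi x|.$$

The limit is evaluated by the cosine product and Stirling's formula. Thus, on compact subsets of $(0,1)$,

$$|Q_\nu|\le2+o(1),\qquad|Q_\nu(t_i)|=2+o(1).\tag{15}$$

*Step 3: endpoint correction.* Fix $\epsilon>0$. Consider point masses $\epsilon$ at $0$ and $1$, minus $2\epsilon$ times the arcsine distribution. On $[0,1]$, the integral of $\log|t-y|$ against this measure is

$$\epsilon\log(16t(1-t))\le\epsilon\log4.$$

Replace the point masses by smooth bumps inside $(0,1)$, sufficiently close to the endpoints. Replace the arcsine density by a smooth compactly supported probability density that is close to it in $L^{3/2}$, which changes its potential uniformly little.

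This gives a measure $\eta$ as in Step 1, of total variation at most $4\epsilon$. Its potential $V(t)=\int\log|t-y|\,\mathrm d\eta(y)$ satisfies $V\le2\epsilon$ on $[0,1]$. Near both endpoints it satisfies $e^V\le\min(1/C,\,c/2)$, with the constants of (14).

Take $\nu=\mu\pm\eta$. Let the zeros of $\Pi$ be the preimages of the $\xi_j$ under $z\mapsto t$, and normalize by $Q(-1)=1$. Since $t(z)-t(x)$ is a constant multiple of $(z-x)/((1+z)(1+x))$, we have

$$Q(z)=Q_\nu(t)\exp\Big(\pm\int\log(t-y)\,\mathrm d\eta(y)\Big).$$

With the plus sign, (14) and (15) give $|Q|\le(2+o(1))e^{2\epsilon}$ on $[0,b]$, and hence everywhere by the maximum principle. With the minus sign, they give $|Q|\ge(2-o(1))e^{-2\epsilon}$ at all $K+1$ partition points, and $\Pi$ alternates at these points.

In both cases $Q=1+O(\epsilon)+o(1)$ on compact subsets of $\mathbb C\setminus[0,\infty)$. Letting $\epsilon\to0$ sufficiently slowly proves (a) and (b). Taking $\eta=0$ proves (c). For (d), apply the construction for (a) to $\mu/2$ and square the resulting polynomial. □

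## B. REFERENCES

[1] S. Särkkä and R. Piché, "On convergence and accuracy of state-space approximations of squared exponential covariance functions," in *Proc. IEEE MLSP*, 2014.

[2] J. Hartikainen and S. Särkkä, "Kalman filtering and smoothing solutions to temporal Gaussian process regression models," in *Proc. IEEE MLSP*, 2010.

[3] W. J. Cody, G. Meinardus, and R. S. Varga, "Chebyshev rational approximations to $e^{-x}$ in $[0,+\infty)$ and applications to heat-conduction problems," *J. Approx. Theory*, vol. 2, pp. 50–65, 1969.

[4] A. Schönhage, "Zur rationalen Approximierbarkeit von $e^{-x}$ über $[0,\infty)$," *J. Approx. Theory*, vol. 7, pp. 395–398, 1973.

[5] A. A. Gonchar and E. A. Rakhmanov, "Equilibrium distributions and degree of rational approximation of analytic functions," *Math. USSR-Sb.*, vol. 62, pp. 305–348, 1989.

[6] A. I. Aptekarev, "Sharp constants for rational approximations of analytic functions," *Sb. Math.*, vol. 193, pp. 1–72, 2002.

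[7] A. P. Magnus, "Asymptotics and super asymptotics of best rational approximation error norms for the exponential function (the '1/9' problem) by the Carathéodory–Fejér method," in *Nonlinear Numerical Methods and Rational Approximation II*, Kluwer, 1994, pp. 173–185.

[8] H. Stahl and T. Schmelzer, "An extension of the '1/9'-problem," *J. Comput. Appl. Math.*, vol. 233, pp. 821–834, 2009.

[9] T. Schmelzer, "The '1/9'-problem for the $\varphi$-functions," 2026, arXiv:2609.14489.

[10] A. P. Magnus and J. Meinguet, "Strong asymptotics of the best rational approximation to the exponential function on a bounded interval," *Sb. Math.*, vol. 215, pp. 1666–1719, 2024.

[11] F. Xue and T. Zhang, "Pole rigidity in root-optimal rational approximation of the exponential on infinite sectors," 2026, arXiv:2611.19119.

[12] E. B. Saff, R. S. Varga, and W.-C. Ni, "Geometric convergence of rational approximations to $e^{-z}$ in infinite sectors," *Numer. Math.*, vol. 26, pp. 211–225, 1976.

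[13] S. Jiang, "A fast Gauss transform in one dimension using sum-of-exponentials approximations," 2019, arXiv:1909.09825.

[14] J. Loper, D. Blei, J. P. Cunningham, and L. Paninski, "Linear-time inference for Gaussian processes on one dimension," 2020, arXiv:2003.05554.

[15] A. P. Magnus and J. Meinguet, "The elliptic functions and integrals of the '1/9' problem," *Numer. Algorithms*, vol. 24, pp. 117–139, 2000.

[16] A. S. Fokas, A. R. Its, and A. V. Kitaev, "The isomonodromy approach to matrix models in 2D quantum gravity," *Comm. Math. Phys.*, vol. 147, pp. 395–430, 1992.

[17] P. Deift, T. Kriecherbauer, K. T.-R. McLaughlin, S. Venakides, and X. Zhou, "Strong asymptotics of orthogonal polynomials with respect to exponential weights," *Comm. Pure Appl. Math.*, vol. 52, pp. 1491–1552, 1999.

[18] V. Totik, *Weighted Approximation with Varying Weight*, Lecture Notes in Mathematics 1569, Springer, 1994.
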